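# The Exact Worst-case Prediction Performance of the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasini and Pelckmans bounded the cumulative prediction loss of the Kalman filter (KF) by a function of the loss and the drift of an arbitrary comparator sequence. We determine the best such function over all online predictors, for every linear system and every horizon, and show that a tuned KF attains it. We then expand this minimax value for small drift. Its leading constant is set by the unstable modes, and the next term by the Jordan blocks on the unit circle. A mixture of KFs that knows neither the loss nor the drift attains the value up to an additive logarithmic term, which is necessary in general. For non-explosive systems with bounded residuals, we obtain the minimax regret with its sharp constant.

## I. Introduction

The Kalman filter is the standard predictor for a linear dynamical system observed in noise, and it is optimal when the disturbances are white and Gaussian [1]. When only their energy is limited, its behaviour has mostly been studied through $H_\infty$ norms [2], [3].

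Yasini and Pelckmans [4] analysed the filter as a *player* in a prediction game against an *environment*, in the sense of [5]. The observations are arbitrary, and the loss $L_T$ of the player is compared with the loss $V_T$ of any *comparator* sequence. If the comparator starts at $x_0$ and has total drift $W_T$ relative to the known dynamics, their main bound has the form

$$L_T\le \bar r V_T+\bar r\|x_0\|^2+O\Big(\sqrt{W_T(\|x_0\|^2+W_T+V_T)}\Big),\qquad \bar r>1. \tag{1}$$

Its proof uses an invertible state matrix, steady-state gains and a contractive closed loop. It leaves open what the best bound is, and whether another predictor can do better than the KF.

More is known in neighbouring games. Matching upper and lower bounds for fixed linear comparators are given in [6]. For drifting regression, [7] obtains regret of order $T^{2/3}W_T^{1/3}$. The work [8] derives minimax strategies for constrained observations and penalised comparators, and finds the order of the regret for first differences. Optimal orders under path-length and smoothness constraints, in some cases up to logarithms, appear in [9]–[12]. Other papers learn unknown dynamics and use the KF as the benchmark [13], [14]. To our knowledge, the value of the game in [4] has not been determined.

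This note computes that value (Theorem 1) and its small-drift expansion (Theorem 2). It also finds the price of not knowing the comparator's loss and drift (Theorem 3), and the sharp regret constant under bounded residuals (Theorem 4).

Subsection A defines the game, and Subsection B relates it to robust estimation. Section II contains the results, Section III compares them with earlier bounds, and Section IV gives examples. Section V concludes.

### A. Problem Formulation

The matrices $A\in\mathbb R^{n\times n}$, $0\ne C\in\mathbb R^{p\times n}$ and $Q\succ0$ are known. In trial $t=0,\dots,T-1$, the player predicts $\hat y_t$ from the earlier observations and then sees $y_t$. Its loss is $L_T=\sum_t\|y_t-\hat y_t\|^2$. The weighted loss of [4] reduces to this one by a change of output coordinates. Matrix norms are spectral norms.

For a comparator $x_0,\dots,x_{T-1}$, put $x_{-1}=0$ and

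$$v_t=y_t-Cx_t,\qquad w_t=Q^{-1/2}(x_t-Ax_{t-1}),$$

$$V_T=\sum_{t<T}\|v_t\|^2,\qquad D_T=\sum_{t<T}\|w_t\|^2 .$$

We split $D_T=X+W_T$, where $X=\|w_0\|^2$. For $Q=I$, these are the quantities in (1).

We call $h=(v_t,w_t)_{t<T}$ a *scenario*. Scenarios correspond linearly and bijectively to pairs of an observation sequence and a comparator, so they impose no model on the data. For budgets $V,D>0$, the value of the game is

$$\mathcal L_T(V,D)=\inf_{\text{players}}\ \sup\{L_T:\ V_T\le V,\ D_T\le D\}.$$

Players may be nonlinear or randomised. For a randomised player, $L_T$ means expected loss.

> **Algorithm 1: KF($q$), for $q>0$.** Set $\hat x_0=0$ and $\Sigma_0=qQ$. For $t=0,1,\dots$:
>
> 1. Predict $\hat y_t=C\hat x_t$, observe $y_t$, and set $e_t=y_t-\hat y_t$.
> 2. Set $R_t=I+C\Sigma_tC^\top$ and $K_t=A\Sigma_tC^\top R_t^{-1}$.
> 3. Set $\hat x_{t+1}=A\hat x_t+K_te_t$ and $\Sigma_{t+1}=A\Sigma_tA^\top-K_tR_tK_t^\top+qQ$.

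Write $L_T(q)$ for the loss of KF($q$), and define

$$r_T(q)=\|R_{T-1}\|,\qquad \Phi_T(V,D)=\inf_{q>0}\ r_T(q)\Big(V+\frac Dq\Big). \tag{2}$$

The Riccati map is monotone and $\Sigma_1\succeq\Sigma_0$, so $\Sigma_t$ is nondecreasing in $t$. We define $\Phi_\infty$ by using $r_\infty=\lim_T r_T$ in (2).

*Remark 1.* We may and do assume that $(C,A)$ is observable. Indeed, let $\Pi$ be the map onto the quotient by the unobservable subspace, and give the quotient the weight $\Pi Q\Pi^\top$. The predictions $\hat y_t$ and the matrices $R_t$ are unchanged. Projecting a comparator does not increase any $\|w_t\|$, and every comparator in the quotient has a lift with the same $\|w_t\|$. Statements about the spectrum of $A$ thus refer to its observable part.

### B. Relation to $H_\infty$ Estimation and Optimal Recovery

The analyses in [2], [3] measure the error in estimating the noiseless signal $Cx_t$ against one combined disturbance energy. The KF is in general suboptimal for that criterion. Regret-optimal filters [15], [16] compare such errors with those of a smoother. In [17], a bank of KFs yields a minimax predictor for a single terminal output. Our loss is cumulative, is measured against the observations, and is subject to two separate budgets.

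Two known ideas underlie Theorem 1. The upper bound follows from the least-squares identity for innovations [1], whose use for individual sequences is developed by Zhdanov and Kalnishkan [18]. The converse adapts the principle of Melkman and Micchelli [19], that tuned regularisation is optimal for offline recovery under two quadratic constraints. We show that the whole online game has the same value as one such recovery problem.

## II. Analysis

Let $G(z)=C(I-z^{-1}A)^{-1}Q^{1/2}$, and let $\langle\cdot\rangle$ denote the average over the unit circle. The letters $c,c'$ denote positive constants that may change from line to line.

The *Gaussian model* has independent $v_t\sim N(0,I)$ and $w_t\sim N(0,qI)$, and serves only as an algebraic device. Let $\mathcal K_T$ be the covariance of the stacked observations $y$ in this model.

**Lemma 1** (standard; see [1]).

(a) In the Gaussian model, $e_t$ has covariance $R_t$ and is uncorrelated with earlier observations. Hence $\det\mathcal K_T=\prod_{t<T}\det R_t$, and for every $y$,

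$$\sum_{t<T}e_t^\top R_t^{-1}e_t=y^\top\mathcal K_T^{-1}y=\min_{x_0,\dots,x_{T-1}}\Big(V_T+\frac{D_T}q\Big). \tag{3}$$

The same holds for any initial covariance $\Sigma_0\succ0$, with $X/q$ replaced by $x_0^\top\Sigma_0^{-1}x_0$.

(b) The matrices $(\Sigma_t,R_t,K_t)$ converge to $(\Sigma,R,K)$, where $\Sigma$ solves the algebraic Riccati equation and $H=A-KC$ is stable. The matrix $\Sigma$ is smooth and nondecreasing in $q>0$.

(c) Every positive semidefinite solution of that equation, for $q\ge0$, satisfies on the unit circle

$$I+qGG^*=\Delta R\Delta^*,\qquad \Delta(z)=I+C(zI-A)^{-1}K. \tag{4}$$

### A. The Minimax Value

Call a scenario *silent* if $y_0=\dots=y_{T-2}=0$, and write $\bar y(h)=y_{T-1}$. The silent scenarios form a linear space $\mathcal S$.

**Lemma 2.** For every $q>0$,

$$r_T(q)=\max_{0\ne h\in\mathcal S}\frac{\|\bar y(h)\|^2}{V_T(h)+D_T(h)/q}. \tag{5}$$

For $T\le\infty$, the function $r_T$ is continuous and nondecreasing, $r_T(q)/q$ is nonincreasing, and $r_T(q)\ge1+q\|CQC^\top\|$.

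*Proof.* On a silent scenario the filter always predicts zero. By (3), the least denominator for a given $\bar y$ is $\bar y^\top R_{T-1}^{-1}\bar y$, which gives (5). Both monotonicity statements follow from (5) and pass to the limit. Together they imply continuity. The last inequality follows from $\Sigma_t\succeq qQ$. ∎

The next lemma shows that a single scenario can exhaust both budgets, even with several outputs.

**Lemma 3.** For $V,D>0$, there are $q_*>0$ and $h\in\mathcal S$ with

$$V_T(h)=V,\qquad D_T(h)=D,\qquad \|\bar y(h)\|^2=r_T(q_*)\Big(V+\frac D{q_*}\Big)=\Phi_T(V,D).$$

*Proof.* By (5), the quadratic form $r_T(q)(V_T+D_T/q)-\|\bar y\|^2$ is positive semidefinite on $\mathcal S$ and has a nonzero kernel $\mathcal S_q$. Put $b(h)=V_T(h)/V-D_T(h)/D$. Let $J_\pm$ be the set of $q$ for which some nonzero $h\in\mathcal S_q$ has $\pm b(h)\ge0$. These two sets cover $(0,\infty)$. They are closed in $(0,\infty)$, because $r_T$ is continuous and the unit sphere is compact.

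Normalise $h\in\mathcal S_q$ by $\max\{V_T/V,D_T/D\}=1$. Then $\|\bar y(h)\|^2\le r_T(1)(V+D)$ by (5). If $b(h)\ge0$, then $\|\bar y(h)\|^2\ge r_T(q)V$, which is impossible for large $q$. If $b(h)\le0$, then $\|\bar y(h)\|^2\ge D/q$, which is impossible for small $q$. So both sets are nonempty, and by connectedness they share a point $q_*$.

The space $\mathcal S_{q_*}$ contains nonzero $h_\pm$ with $\pm b(h_\pm)\ge0$. If both inequalities are strict, then $h_+$ and $h_-$ are linearly independent, and $b$ vanishes at a nonzero point of the segment joining them. In all cases some nonzero $h\in\mathcal S_{q_*}$ has $b(h)=0$.

Scale $h$ so that $V_T=V$ and $D_T=D$. Then $\|\bar y(h)\|^2=r_T(q_*)(V+D/q_*)$. By (5), this is at most $r_T(q)(V+D/q)$ for every $q$. ∎

We can now prove the main result.

**Theorem 1.** For every system, every $T\ge1$ and all $V,D>0$,

$$\boxed{\ \mathcal L_T(V,D)=\Phi_T(V,D)=\min_{q>0}\ \big\|I+C\Sigma_{T-1}(q)C^\top\big\|\Big(V+\frac Dq\Big)\ }$$

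and KF($q$) is minimax for any minimising $q$. Moreover, $\mathcal L_T(V,D)$ increases to $\Phi_\infty(V,D)<\infty$.

*Proof.* Since $R_t\preceq r_T(q)I$ for $t<T$, identity (3) gives

$$L_T(q)\le r_T(q)(V_T+D_T/q) \tag{6}$$

for every scenario. This proves the upper bound.

For the lower bound, take $h$ from Lemma 3. The scenarios $h$ and $-h$ satisfy the budgets and produce the same observations before the last trial. For any last prediction $\hat y$,

$$\tfrac12\|\bar y(h)-\hat y\|^2+\tfrac12\|\bar y(h)+\hat y\|^2\ge\|\bar y(h)\|^2=\Phi_T(V,D).$$

Finally, the objective in (2) is at least $q\|CQC^\top\|V+D/q$, while its minimum is at most $r_\infty(1)(V+D)$. The minimisers therefore lie in a compact interval independent of $T$. On that interval $r_T\to r_\infty$ uniformly, by Dini's theorem. ∎

The initial state can also be weighted separately, as it is in (1). Let $\bar r_T(s,q)=\max_{t<T}\|R_t\|$ for Algorithm 1 started from $\Sigma_0=sQ$.

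**Corollary 1.** Let $c_0,c_1,c_2>0$ and $c_3\ge0$. Some player guarantees

$$L_T\le c_1V_T+c_2W_T+c_0X+c_3$$

for all scenarios if and only if $\bar r_T(c_1/c_0,c_1/c_2)\le c_1$. In that case the corresponding KF guarantees it.

Consequently, if any player guarantees $L_T\le\phi(V_T,W_T,X)$ for a nonnegative concave function $\phi$ on $[0,\infty)^3$, then at all positive arguments

$$\phi(V,W,X)\ge\inf_{s,q>0}\bar r_T(s,q)\,(V+W/q+X/s). \tag{7}$$

*Proof.* Put $s=c_1/c_0$ and $q=c_1/c_2$. Sufficiency follows from (3).

For necessity, choose $t$ attaining $\bar r_T(s,q)$. As in Lemma 2, there is a scenario $h$ with zero observations before time $t$, with $V_T+W_T/q+X/s=1$, and with $\|y_t\|^2=\bar r_T(s,q)$. Testing the player on $\pm\lambda h$ gives $\lambda^2\bar r_T(s,q)\le\lambda^2c_1+c_3$. Let $\lambda\to\infty$.

For (7), take a supporting affine function of $\phi$ at the given point. Its coefficients are nonnegative because $\phi\ge0$. Increase its three slopes by $\gamma>0$, apply the first part, and let $\gamma\to0$. ∎

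*Remark 2.* The lower bound does not depend on one large disturbance. For $T=kN$, take the extremal scenario of length $N$, divide it by $\sqrt k$, and concatenate $k$ copies with independent fair signs. Each sign first affects the observations at the end of its block. Every player then has expected loss at least $\Phi_N(V,D)$, although $\|v_t\|^2+\|w_t\|^2\le(V+D)/k$ for all $t$.

### B. Small Drift

Choose coordinates with $A=\mathrm{diag}(A_u,A_s)$ and $C=(C_u,C_s)$, where $A_u$ carries exactly the eigenvalues of modulus greater than one. Define

$$P^{-1}=\sum_{k\ge1}(A_u^{-k})^\top C_u^\top C_uA_u^{-k},\qquad R_*=I+C_uPC_u^\top,\qquad K_*=A_uPC_u^\top R_*^{-1},$$

$$\Theta(z)=R_*^{-1/2}\big(I+C_u(zI-A_u)^{-1}K_*\big)^{-1},\qquad \tilde G=\Theta G .$$

The sum is positive definite by observability. If the spectral radius $\rho(A)$ is at most one, set $R_*=\Theta=I$.

Let $\zeta_1,\dots,\zeta_J$ be the distinct eigenvalues on the unit circle. Let $m$ be the largest size of their Jordan blocks, with $m=0$ if there are none. Put $\nu=\max\{2m,1\}$. Define $\Gamma=\langle\tilde G\tilde G^*\rangle$ if $m=0$, and otherwise

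$$\Gamma=\frac1{\sin(\pi/2m)}\sum_{j=1}^J(M_jM_j^*)^{1/(2m)},\qquad M_j=\lim_{z\to\zeta_j}(z-\zeta_j)^m\tilde G(z).$$

For one output, the next lemma follows from the Szegő–Kolmogorov formula. For several outputs that formula gives only a determinant, so we combine it with a matrix inequality. The test filter uses two classical devices of linear-quadratic theory, pole reflection and the Butterworth pattern [20].

**Lemma 4.** As $q\to0$,

$$R(q)=R_*^{1/2}\big(I+q^{1/\nu}\Gamma+o(q^{1/\nu})\big)R_*^{1/2}.$$

*Proof.* Put $\epsilon=q^{1/\nu}$ and $\tilde R=R_*^{-1/2}RR_*^{-1/2}$.

*Step 1: the unstable modes.* The definition of $P$ gives $P=A_u(P^{-1}+C_u^\top C_u)^{-1}A_u^\top$, which is the Riccati equation with $q=0$. The matrix $H_u=A_u-K_*C_u$ equals $PA_u^{-\top}P^{-1}$ and is therefore stable. By (4), $\Theta$ is unitary on the circle. Also,

$$\Theta=R_*^{-1/2}\big(I-C_u(zI-H_u)^{-1}K_*\big),\qquad \Theta C_u(zI-A_u)^{-1}=R_*^{-1/2}C_u(zI-H_u)^{-1}.$$

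So $\Theta$ has no poles in $|z|\ge1$, and $\tilde G$ has none in $|z|>1$. Since $H_u=A_u(I+PC_u^\top C_u)^{-1}$, we have $\det R_*=\det A_u/\det H_u=(\det A_u)^2$.

*Step 2: a lower bound on the trace.* We have $\det\Delta=\det(zI-H)/\det(zI-A)$. Jensen's formula gives $\langle\log|\det\Delta|^2\rangle=-\log\det R_*$. Thus (4) yields

$$\mathrm{tr}(\tilde R-I)\ge\log\det\tilde R=\big\langle\log\det(I+q\tilde G\tilde G^*)\big\rangle .$$

For $m\ge1$, substitute $z=\zeta_je^{i\epsilon\omega}$ on disjoint arcs around the $\zeta_j$. Then $q\tilde G\tilde G^*\to\omega^{-2m}M_jM_j^*$. Fatou's lemma and the integral

$$\frac1{2\pi}\int_{\mathbb R}\log\big(1+(a/\omega)^{2m}\big)\,d\omega=\frac a{\sin(\pi/2m)},\qquad a\ge0,$$

give

$$\liminf_{q\to0}\ \epsilon^{-1}\mathrm{tr}(\tilde R-I)\ge\mathrm{tr}\,\Gamma. \tag{8}$$

For $m=0$, Fatou's lemma gives (8) directly.

*Step 3: a matrix upper bound.* Let $F$ be rational with $F(\infty)=I$, and suppose that $F$ and $F\tilde G$ have no poles in $|z|\ge1$. Then $S=R_*^{1/2}F\Theta$ is causal with $S(\infty)=I$. Hence $(Sy)_t$ equals $e_t$ plus a linear combination of earlier observations. In the Gaussian model,

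$$R_t\preceq\mathrm{Cov}\big((Sy)_t\big)\preceq\langle S(I+qGG^*)S^*\rangle .$$

Letting $t\to\infty$ and using $\langle F\rangle=I$, we obtain

$$\tilde R-I\preceq\big\langle(F-I)(F-I)^*+qF\tilde G\tilde G^*F^*\big\rangle. \tag{9}$$

If $m=0$, the choice $F=I$ gives $\tilde R-I\preceq\epsilon\Gamma$.

Suppose that $m\ge1$. Let $s_k=i\exp\big(i\pi(2k-1)/(2m)\big)$ for $1\le k\le m$, and let $f(s)=\prod_k s/(s-s_k)$. Then

$$\mathrm{Re}\,s_k<0,\qquad -\sum_ks_k=\frac1{\sin(\pi/2m)},\qquad |f(i\omega)|^2=\frac{\omega^{2m}}{1+\omega^{2m}}.$$

Since $1-f(s)=-s^{-1}\sum_ks_k+O(s^{-2})$, closing the contour in the right half-plane gives

$$\frac1{2\pi}\int_{\mathbb R}\Big(|f(i\omega)-1|^2+\frac{|f(i\omega)|^2}{\omega^{2m}}\Big)d\omega=\frac1\pi\int_{\mathbb R}\mathrm{Re}\big(1-f(i\omega)\big)\,d\omega=\frac1{\sin(\pi/2m)}. \tag{10}$$

Fix $\gamma>0$ and set

$$\Lambda_j=(M_jM_j^*)^{1/(2m)}+\gamma I,\qquad F_j(z)=f\big((z/\zeta_j-1)(\epsilon\Lambda_j)^{-1}\big),\qquad F=F_1\cdots F_J .$$

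The poles of $F_j$ are $\zeta_j(1+\epsilon\lambda s_k)$, where $\lambda$ is an eigenvalue of $\Lambda_j$. They have modulus at most $1-c\epsilon$ for small $\epsilon$. Each $F_j$ contains the scalar factor $(z-\zeta_j)^m$, so $F$ is admissible in (9).

On the circle, the distance from $z$ to a pole of $F_j$ is at least $c(\epsilon+|z-\zeta_j|)$. With $d=\min_j|z-\zeta_j|$ and $\|\tilde G\|\le cd^{-m}$, this gives

$$\|F-I\|\le\frac{c\,\epsilon}{\epsilon+d},\qquad \epsilon^m\|F\tilde G\|\le c\Big(\frac\epsilon{\epsilon+d}\Big)^m .$$

Divide the circle into arcs according to the nearest $\zeta_j$, and substitute $z=\zeta_je^{i\epsilon\omega}$. The integrand in (9) is then dominated by $c(1+|\omega|)^{-2}$, and $F\to f_j:=f(i\omega\Lambda_j^{-1})$. So $\epsilon^{-1}$ times the right side of (9) tends to

$$\sum_j\frac1{2\pi}\int_{\mathbb R}\big[(f_j-I)(f_j-I)^*+\omega^{-2m}f_jM_jM_j^*f_j^*\big]d\omega\ \preceq\ \frac{\sum_j\Lambda_j}{\sin(\pi/2m)}.$$

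Here we used $M_jM_j^*\preceq\Lambda_j^{2m}$, diagonalised $\Lambda_j$, and applied (10). Now let $\gamma\to0$.

We have shown that the largest eigenvalue of $\epsilon^{-1}(\tilde R-I)-\Gamma$ has upper limit at most zero. By (8), its trace has lower limit at least zero. This Hermitian matrix therefore tends to zero. ∎

Define

$$r_*=\|R_*\|,\qquad \kappa=r_*\max\{u^*\Gamma u:\ \|u\|=1,\ R_*u=r_*u\},\qquad c_*=(\nu+1)\Big(\frac\kappa\nu\Big)^{\frac\nu{\nu+1}}r_*^{\frac1{\nu+1}}.$$

**Theorem 2.** As $D/V\to0$,

$$\Phi_\infty(V,D)=r_*V+(c_*+o(1))\,V^{\frac\nu{\nu+1}}D^{\frac1{\nu+1}}. \tag{11}$$

We have $r_*=1$ if and only if $\rho(A)\le1$. For $p=1$, $r_*=\prod_i\max\{1,|\lambda_i(A)|^2\}$. The constant $c_*$ is positive whenever $\rho(A)\le1$ or $p=1$.

*Proof.* Lemma 4 and first-order perturbation of the top eigenvalue give $r_\infty(q)=r_*+(\kappa+o(1))q^{1/\nu}$. By homogeneity, take $V=1$. For $q=\lambda^\nu D^{\nu/(\nu+1)}$ tending to zero,

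$$r_\infty(q)(1+D/q)-r_*=D^{\frac1{\nu+1}}\big[(\kappa+o(1))\lambda+(r_*+o(1))\lambda^{-\nu}\big].$$

Since $\inf_{\lambda>0}(\kappa\lambda+r_*\lambda^{-\nu})=c_*$, the upper bound follows.

If $\kappa=0$, the lower bound follows from $r_\infty\ge r_*$. If $\kappa>0$, then $r_\infty(q)>r_*$ for all $q>0$. Monotonicity then forces the minimising $q$ to tend to zero, and the same display gives the lower bound.

The claims about $r_*$ follow from $\det R_*=(\det A_u)^2$. The realisation $(A,Q^{1/2},C)$ is minimal, so for $m\ge1$ the function $G$ has a pole of order exactly $m$ on the circle. Hence $\Gamma\ne0$ in all cases. If $\rho(A)\le1$ or $p=1$, then $\kappa=r_*\|\Gamma\|>0$. ∎

### C. Unknown Loss and Drift

The optimal $q$ depends on $D/V$. We remove this dependence with exponential weights [5], which were applied to KFs in [21]. Unbounded data are handled by adaptive clipping, as in [22], [11].

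Fix an upper bound $\tau\in\mathbb N\cup\{\infty\}$ on the horizon, and put

$$\ell(q)=\log\frac{r_\tau(1)\max\{1,q\}}{r_\tau(q)},\qquad \beta=\log\frac{r_\tau(1)^2}{\|CQC^\top\|}.$$

By Lemma 2, $\ell$ is continuous, vanishes at $1$, and is nondecreasing as $q$ moves away from $1$. Its suprema on the two sides sum to at most $\beta$.

For $k\ge0$, build a grid $\mathcal G_k$ containing $1$ as follows. On each side of $1$, for each positive multiple of $2^{-k}$ that $\ell$ attains, include the point nearest to $1$ where it is attained. Then $|\mathcal G_k|\le1+2^k\beta$. For every $k$ with $2^k\le\tau$, spread mass $2^{-k-1}$ uniformly on $\mathcal G_k$. Normalise the sum to a probability distribution $\alpha$.

> **Algorithm 2: mixture of KFs.** Run KF($q$), with predictions $\hat y_t(q)$, for each $q$ in the support of $\alpha$. In trial $t$:
>
> 1. Set $B_t=\max_{s<t}\|y_s-\hat y_s(1)\|$, with $B_0=0$. Let $\Pi_t$ project onto the ball with centre $\hat y_t(1)$ and radius $B_t$.
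> 2. Set $\tilde L_t(q)=\sum_{s<t}\|\Pi_sy_s-\Pi_s\hat y_s(q)\|^2$.
> 3. Predict the average of the points $\Pi_t\hat y_t(q)$, with weights proportional to $\alpha(q)\exp\big(-\tilde L_t(q)/(8B_t^2)\big)$. If $B_t=0$, predict $\hat y_t(1)$.

The grids are nested, so for finite $\tau$ there are at most $1+\tau\beta$ filters.

The estimation error of KF(1) obeys a linear recursion driven by $v_t$ and $w_t$. Its matrices $A-K_tC$ converge to a stable matrix. Hence, with $c$ depending only on the system,

$$B_T\le c\max_{t<T}(\|v_t\|+\|w_t\|). \tag{12}$$

If $B_T=0$, Algorithm 2 has zero loss. Otherwise define $T_{\rm eff}=L_T(1)/B_T^2\in[1,T]$.

**Theorem 3.**

(a) For all $T\le\tau$, all observations and all comparators simultaneously, Algorithm 2 satisfies

$$L_T\le\Phi_\tau(V_T,D_T)+B_T^2\big(10+8\log(1+\beta)+16\log T_{\rm eff}\big). \tag{13}$$

(b) Suppose that $p=1$ and that $\|G\|$ is not constant on the unit circle. There are $c,c'>0$ such that, for every $T$ and every player, some scenario with $\max_t(|v_t|+\|w_t\|)\le c'$ has

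$$L_T\ge\Phi_\infty(V_T,D_T)+c\log T-c'.$$

*Proof of (a).* Let $k=\lfloor\log_2T_{\rm eff}\rfloor$ and $\delta=2^{-k}$. For each $q$, some $q'\in\mathcal G_k$ lies between $q$ and $1$ and has $\ell(q)-\ell(q')\le\delta$. By Lemma 2,

$$r_\tau(q')\le e^\delta r_\tau(q),\qquad r_\tau(q')/q'\le e^\delta r_\tau(q)/q .$$

Let $L^*=\min_{q\in\mathcal G_k}L_T(q)$. Then (6) gives $e^{-\delta}L^*\le\Phi_\tau(V_T,D_T)$, and so

$$L^*-\Phi_\tau(V_T,D_T)\le\delta L^*\le\delta L_T(1)\le2B_T^2 .$$

Every $q\in\mathcal G_k$ has $1/\alpha(q)\le2(1+\beta)T_{\rm eff}^2$. Lemma 5 in the Appendix now gives (13).

*Proof of (b).* If the steady-state gain $K(q)$ were constant in $q$, then (4) would make $(1+2\|G\|^2)/(1+\|G\|^2)$ constant on the circle. So $K'(q)\ne0$ on some compact interval. All bounds below are uniform on that interval.

Let $\varphi(e)=\cos^2(\pi e/2)$ on $[-1,1]$ and zero elsewhere. This is a $C^1$ density with finite Fisher information. Draw $q$ from its affine copy $\varphi_0$ on the interval, and draw the $e_t$ independently from $\varphi$. Generate

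$$\hat x_0=0,\qquad y_t=C\hat x_t+e_t,\qquad \hat x_{t+1}=A\hat x_t+Ke_t .$$

As comparator, take the smoother $x_t=\hat x_t+\Sigma\mu_t$, where $\mu_T=0$ and $\mu_t=H^\top\mu_{t+1}+C^\top e_t/R$. The Riccati equation gives

$$H\Sigma C^\top=K,\qquad \Sigma=A\Sigma H^\top+qQ=H\Sigma H^\top+KK^\top+qQ .$$

From these we get $v_t=e_t/R-K^\top\mu_{t+1}$, $w_{t+1}=qQ^{1/2}\mu_{t+1}$, and

$$v_t^2+q\mu_{t+1}^\top Q\mu_{t+1}+\mu_t^\top\Sigma\mu_t=e_t^2/R+\mu_{t+1}^\top\Sigma\mu_{t+1}.$$

Since $H$ is stable, all $\mu_t$, $v_t$ and $w_t$ are bounded. Summing over $t$ yields

$$\Phi_\infty(V_T,D_T)\le R\,(V_T+D_T/q)\le\sum_te_t^2+c'. \tag{14}$$

We bound the player's loss by the van Trees method [23]. Regard $\psi_t=C\hat x_t$ as a function of $q$ and $y_0,\dots,y_{t-1}$. Differentiating the filter recursion gives

$$g_t:=\partial_q\psi_t=\sum_{j<t}CH^jK'e_{t-1-j}.$$

The joint density of these variables is $p_t=\varphi_0(q)\prod_{s<t}\varphi(y_s-\psi_s)$. On its support, $g_t$ and $\partial_qg_t$ are uniformly bounded, again by stability. Observability of $(C,H)$ gives $\mathbb Eg_t^2\ge c$ for $t\ge n$. The score

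$$\partial_q\log p_t=\frac{\varphi_0'}{\varphi_0}(q)-\sum_{s<t}g_s\frac{\varphi'}{\varphi}(e_s)$$

is a sum of orthogonal terms, so its second moment is $O(t)$. The player's prediction does not depend on $q$ once the past observations are fixed. Integration by parts in $q$ therefore gives

$$\mathbb Eg_t^2=\mathbb E\big[(\hat y_t-\psi_t)(\partial_qg_t+g_t\,\partial_q\log p_t)\big].$$

By the Cauchy–Schwarz inequality, $\mathbb E(\hat y_t-\psi_t)^2\ge c/t$ for $t\ge n$. Also, $\mathbb E(y_t-\hat y_t)^2=\mathbb Ee_t^2+\mathbb E(\hat y_t-\psi_t)^2$. Summing over $t$ and using (14) proves the claim in expectation, and hence for some scenario. ∎

### D. Regret under Bounded Residuals

Define the minimax regret

$$\mathcal R_T(D)=\inf_{\text{players}}\ \sup\{L_T-V_T:\ \max_t\|v_t\|\le1,\ D_T\le D\}.$$

The observations themselves need not be bounded uniformly in $T$. Other residual bounds follow by scaling.

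**Theorem 4.** Let $\rho(A)\le1$, and put $\mathcal E=c_*T^{\nu/(\nu+1)}D^{1/(\nu+1)}$. If $T\to\infty$, $D/T\to0$ and $\mathcal E/\log T\to\infty$, then

$$\mathcal R_T(D)=(1+o(1))\,\mathcal E .$$

Algorithm 2, with any $\tau\ge T$, attains this regret without knowing $D$ or the residual bound.

*Proof. Upper bound.* The function $\Phi_\infty(V,D)-V$ is nondecreasing in both arguments. So Theorem 2 gives

$$\Phi_\tau(V_T,D_T)-V_T\le\Phi_\infty(T,D)-T=(1+o(1))\mathcal E .$$

By (12) and (6), $B_T^2\le c(1+D)$ and $L_T(1)\le cT$. The map $b\mapsto b(1+\log(L/b))$ increases on $(0,L]$. The last term of (13) is therefore

$$O\Big((1+D)\log\frac{eT}{1+D}\Big)=o(\mathcal E).$$

*Lower bound.* We superpose delayed copies of an extremal silent scenario. Fix $\gamma\in(0,1/2)$ and put

$$\epsilon=(D/T)^{\frac1{\nu+1}},\qquad \delta=(1-2\gamma)\frac DT,\qquad N=\Big\lfloor\min\big\{\epsilon^{-2},\sqrt{T\log T/\epsilon}\big\}\Big\rfloor .$$

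Then $N=o(T)$ and $(\log N)/N=o(\epsilon)$. Lemma 6 for $q\le1$ and Lemma 2 for $q\ge1$ give

$$\Phi_N(1,\delta)\ge\min\big\{N^{-c/N}\Phi_\infty(1,\delta),\ 1+\|CQC^\top\|\big\}.$$

By Lemma 3 and Theorem 2, there is a silent scenario $h$ of length $N$ with $V_N=1$, $D_N=\delta$ and

$$\|\bar y\|^2-1\ge(1-o(1))(1-2\gamma)^{\frac1{\nu+1}}c_*\epsilon. \tag{15}$$

Almost all of its residual energy lies in the last trial. To see this, let $u_i$ be its residual at time $i$ for $0\le i\le N-2$, and let $u_i=0$ otherwise. Put $V'=\sum_i\|u_i\|^2$ and $r=r_N(\epsilon^\nu)=1+O(\epsilon)$. Replacing the last residual by $Cx_{N-1}/(r-1)$ leaves the scenario silent. Applying (5) to the result gives

$$\|Cx_{N-1}\|^2\le(r-1)(V'+\delta\epsilon^{-\nu})\le c\epsilon(V'+\epsilon).$$

Since $1\le\|\bar y\|\le\sqrt{1-V'}+\|Cx_{N-1}\|$, we get $(V')^2\le4c\epsilon(V'+\epsilon)$. Thus $V'=O(\epsilon)$.

For $0\le s\le T-N$, let $h^s$ be $h$ delayed by $s$ trials and padded with zero disturbances. Put

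$$Z_s=\sum_{j\le s}\xi_jh^j,\qquad U_{t,s}=\sum_{j\le s}\xi_ju_{t-j},$$

where the $\xi_s$ are chosen recursively. Set $\xi_s=0$ if

$$D_T(Z_{s-1})>(1-\gamma)D\qquad\text{or}\qquad\max_{s\le t\le s+N-2}\|U_{t,s-1}\|>\gamma. \tag{16}$$

Otherwise let $\xi_s$ be a fresh fair sign. The $\xi_s$ are martingale differences.

For large $T$, we always have $\|U_{t,s}\|\le\gamma+\sqrt{V'}\le2\gamma$ and $D_T(Z_s)\le(\sqrt{(1-\gamma)D}+\sqrt\delta)^2\le D$. At each time, at most one copy contributes its last residual. So the residuals of $Z=Z_{T-N}$ have norm at most $1+2\gamma$.

Both events in (16) are unlikely. Let $a_{ij}$ be the inner product of the $w$-parts of $h^i$ and $h^j$. Then $|a_{ij}|\le\delta$, $a_{ij}=0$ for $|i-j|\ge N$, and

$$D_T(Z_{s-1})\le T\delta+2\sum_{i<j<s}\xi_i\xi_ja_{ij}.$$

Using martingale orthogonality twice, the double sum has second moment at most $TN\delta^2$. By Chebyshev's inequality, the first event has probability at most $4N/(\gamma^2T)$. By Azuma's inequality in each coordinate, the second has probability at most $2pN\exp(-c\gamma^2/\epsilon)$. Both bounds tend to zero, so $\sum_s\mathbb E\xi_s^2=(1-o(1))T$.

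In the scenario $Z$, the observations before time $s+N-1$ depend only on $\xi_0,\dots,\xi_{s-1}$. The observation at that time is $\xi_s\bar y$ plus a function of those variables. Hence every player has

$$\mathbb EL_T\ge\|\bar y\|^2\sum_s\mathbb E\xi_s^2,\qquad\text{while}\qquad \mathbb EV_T=\sum_s\mathbb E\xi_s^2 .$$

The scenario $Z/(1+2\gamma)$ is always admissible, and the same argument applies to it. With (15), this gives

$$\mathcal R_T(D)\ge(1-o(1))\,(1+2\gamma)^{-2}(1-2\gamma)^{\frac1{\nu+1}}\,\mathcal E .$$

Let $\gamma\to0$. ∎

## III. Comparison with the Earlier Bounds

By Theorem 1, no player has a guarantee in terms of $V_T$ and $D_T$ that is smaller than $\Phi_T$ at any pair of positive budgets. The bound (1) and the $H_\infty$-based bound in [4, Corollary 1] keep $X$ separate. Both are concave, so Corollary 1 with $Q=I$ covers every valid version of them. Theorem 3 shows that the tuning needed to reach $\Phi_T$ costs only $O(B_T^2\log T)$.

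*Remark 3.* The steady-state constant in (1) needs a correction for the transient when $\Sigma_0=I$, as in the arXiv version of [4]. Take $A=1/2$, $C=1$, process weight $1/2$, $T=1$, $x_0=1$, no drift, and $y_0=2$. Then $L_1=4$. However, $\Sigma\le2/3$, so the right side of (1) is $2\bar r\le10/3$. The bounds above use the transient matrices $R_t$.

*Remark 4.* As $X$ and $W_T$ tend to zero, the coefficient of $V_T$ is $\bar r$ in (1) and $(\sqrt{\bar r}+2)^2$ in the $H_\infty$-based bound. By Theorem 2, the optimal horizon-free coefficient is $r_*$. It equals one for every non-explosive system, including those with nontrivial Jordan blocks. The excess proportional to $V_T$ noted in [4, Remark 4] can thus be removed by tuning exactly when $\rho(A)\le1$.

*Remark 5.* The settings of [7] and of this note overlap at $A=C=Q=1$. There, Theorem 4 sharpens the order $T^{2/3}D^{1/3}$ to $3(T/2)^{2/3}D^{1/3}$, with a matching lower bound for bounded residuals. We do not treat the adversarial regressors allowed in [7], [11]. The game of [8] constrains the observations and penalises the drift, so its value is a different quantity.

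## IV. Examples

For the scalar system $A=a$, $C=Q=1$, Theorem 2 gives the following.

| Dynamics | First two terms of $\Phi_\infty(V,D)$ |
|---|---|
| $\lvert a\rvert<1$ | $V+2\sqrt{VD/(1-a^2)}$ |
| $\lvert a\rvert=1$ | $V+3(V/2)^{2/3}D^{1/3}$ |
| $\lvert a\rvert>1$ | $a^2V+2a^2\sqrt{VD/(a^2-1)}$ |

Tuning (1) does not recover these rates. Take $a=1$, $X=0$ and a small process weight $\epsilon^2$. The constants of [4] then give an excess over $V$ of order

$$\epsilon V+\epsilon^{-5/2}\sqrt{D(D+\epsilon^2V)}.$$

Its minimum has order $V^{4/5}D^{1/5}$, whereas the optimal order is $V^{2/3}D^{1/3}$.

For the constant-velocity model $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $C=(1,\ 0)$, $Q=I$, we have $m=2$ and $\kappa=\sqrt2$. In the regime of Theorem 4, the minimax regret is asymptotic to $5\cdot2^{-6/5}\,T^{4/5}D^{1/5}$.

## V. Conclusion and Future Works

A tuned KF is exactly minimax for predicting arbitrary observations against drifting comparators. The value is a one-dimensional minimisation over Riccati recursions, and a mixture of filters attains it up to a logarithmic term without knowing the budgets.

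Three questions remain. With several outputs and both unstable and unit-circle modes, $c_*$ can vanish. Theorem 1 is still exact in that case, but (11) does not identify the second term. With a separate budget for the initial state, we proved optimality only among concave bounds. Finally, it would be useful to obtain (13) with far fewer than $O(\tau)$ filters.

## Appendix

Two auxiliary results were used above. The first is a version of the usual bound for exponential weights with clipping [5], [22], [11].

**Lemma 5.** For every $q$ in the support of $\alpha$, Algorithm 2 satisfies

$$L_T\le L_T(q)+B_T^2\big(2+8\log(1/\alpha(q))\big).$$

*Proof.* We have $\|y_t-\Pi_ty_t\|=B_{t+1}-B_t$ and $\|\Pi_ty_t-\hat y_t\|\le2B_t$. Therefore

$$\|y_t-\hat y_t\|^2\le\|\Pi_ty_t-\hat y_t\|^2+2(B_{t+1}^2-B_t^2).$$

All clipped losses vanish while $B_t=0$. For later trials, put $\eta_t=1/(8B_t^2)$ and

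$$\Psi_t(\eta)=-\eta^{-1}\log\sum_q\alpha(q)e^{-\eta\tilde L_t(q)}.$$

The function $u\mapsto\exp(-\eta_t\|\Pi_ty_t-u\|^2)$ is concave where $\|\Pi_ty_t-u\|\le2B_t$. By the power mean inequality, $\Psi_t$ is nonincreasing in $\eta$. Jensen's inequality and $\eta_{t+1}\le\eta_t$ give

$$\|\Pi_ty_t-\hat y_t\|^2\le\Psi_{t+1}(\eta_t)-\Psi_t(\eta_t)\le\Psi_{t+1}(\eta_{t+1})-\Psi_t(\eta_t).$$

These terms sum to $\Psi_T(\eta_T)\le\tilde L_T(q)+8B_T^2\log(1/\alpha(q))$. Projections are nonexpansive, so $\tilde L_T(q)\le L_T(q)$. ∎

**Lemma 6.** If $\rho(A)\le1$, there is $c$ such that $r_N(q)\ge N^{-c/N}r_\infty(q)$ for all $N\ge2$ and $0<q\le1$.

*Proof.* Start the Gaussian model from covariance $\Sigma$ instead of $qQ$. This adds $\mathcal O(\Sigma-qQ)\mathcal O^\top$ to $\mathcal K_N$, where $\mathcal O$ stacks $C,CA,\dots,CA^{N-1}$. The added matrix has rank at most $n$. Its norm is bounded by a polynomial in $N$, since $\rho(A)\le1$ and $\Sigma(q)\preceq\Sigma(1)$. As $\mathcal K_N\succeq I$, Lemma 1(a) gives

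$$(\det R)^N\le N^c\det\mathcal K_N\le N^c(\det R_{N-1})^N .$$

The eigenvalues of $R^{-1/2}R_{N-1}R^{-1/2}$ lie in $(0,1]$, so each is at least their product. Hence $R_{N-1}\succeq N^{-c/N}R$. ∎
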